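\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Chance Constrained Program under Gaussian Mixture Distribution: The Condition Number Determines the Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many convex subproblems are needed to solve a chance constrained program under a Gaussian mixture distribution (GMD) globally. For $K$ components and tolerance $\epsilon$, the known branch-and-bound estimate is of order $\epsilon^{-K}$. Suppose that the component variances have condition number at most $\kappa$ relative to a common quadratic form, and that feasible decisions are at least $z>0$ standard deviations from violation under each component. It is proved that $O(\epsilon^{-\lfloor D\rfloor/2})$ subproblems suffice, where $D=(\sqrt\kappa-\sqrt{1+z^2})_+^2/z^2$. The constant depends only on $\kappa$ and $z$, and not on the number of components, the dimension, the means or the risk level. A matching lower bound holds for every algorithm unless $D$ is a positive integer. Hardness results show that neither assumption can be dropped.
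\end{abstract}

\noindent\textit{Keywords:} Chance constrained program, Gaussian mixture distribution, Condition number, Global optimization, Complexity

\section{Introduction}

A chance constrained program (CCP) minimizes a cost while keeping the probability of violating a random constraint below a level $\alpha$. The Gaussian mixture distribution (GMD) is an attractive input model for CCP, since it is flexible and leads to explicit constraints. These constraints are non-convex, and the basic question is how expensive it is to handle them globally.

\cite{pang} consider the quadratic randomness
\[
c(\bm\xi,x)=\tfrac12\bm\xi^\top A(x)\bm\xi+\bm a(x)^\top\bm\xi+a(x),\qquad \bm\xi\sim\sum_{i=1}^K\pi_i\,\mathcal N(\bm\mu_i,\Sigma_i).
\]
Let $A$, $\bm a$ and $a$ be affine in the decision $x\in\R^n$, and put $\hat x=(1;x)$. Under the $i$th component, the mean of $c$ is a linear form $\nu_i^\top\hat x$, and its variance is a quadratic form
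\begin{equation}\label{var}
\sigma_i^2(x)=\tfrac12\tr\big((A\Sigma_i)^2\big)+(A\bm\mu_i+\bm a)^\top\Sigma_i(A\bm\mu_i+\bm a)=\hat x^\top M_i\hat x.
\end{equation}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. For a convex cost $\rho$ and a convex set $\X$, the problem to be solved is
\[
{\rm(P)}\qquad \min_{x\in\X}\ \rho(x)\quad{\rm s.t.}\quad F(x):=\sum_{i=1}^K\pi_iQ(z_i(x))\le\alpha,\qquad z_i(x)=-\frac{\nu_i^\top\hat x}{\sigma_i(x)}.
\]
For linear randomness ($A=0$), (P) is exactly the CCP. For quadratic randomness, it is the asymptotic reformulation derived by \cite{pang}.

\cite{hu22} solve (P) by branching on the $K$ component probabilities. Their subproblems are convex when every $\pi_i\ge2\alpha$, and \cite{pang} bound the number of subproblems by $O(\epsilon^{-K})$. \cite{pang} also recommend restricting the condition numbers of the $\Sigma_i$, in order to improve the asymptotic approximation. They note that this requires more components and therefore more computation.

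Other approaches include the piecewise linear inner and outer approximations of \cite{dey}, the large deviation approximations of \cite{tong}, and the conservative convex approximations of \cite{hu26b}. The survey of \cite{hu26a} reports sufficient conditions for convexity in the linear case. Earlier, \cite{henrion} derived convexity thresholds for independent Gaussian rows from the extreme eigenvalues of the covariance matrices. To our knowledge, the non-convex case has had neither a bound that is polynomial in $1/\epsilon$ with degree independent of $K$, nor a lower bound on that degree.

This paper shows that the condition number, rather than $K$, governs the complexity. The relevant quantity is
\begin{equation}\label{Ddef}
D(\kappa,z)=\frac{\big(\sqrt\kappa-\sqrt{1+z^2}\big)_+^2}{z^2},
\end{equation}
where $\kappa$ bounds the relative condition numbers of the $M_i$, and $z>0$ bounds every $z_i(x)$ from below on the feasible set. We obtain three results.

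$\centerdot$ A global solution with relative risk tolerance $\epsilon$ needs only $O_{\kappa,z}(\epsilon^{-\lfloor D\rfloor/2})$ convex subproblems per step of a bisection on the cost, however many components there are (Theorem \ref{upper}).

$\centerdot$ This order is optimal for all algorithms, including randomized ones, unless $D$ is a positive integer (Theorem \ref{lower}). If one assumes only that $\pi_i\ge\alpha/\beta$ for a fixed $\beta<1/2$, the optimal exponent of $1/\epsilon$ is $(1+o(1))\kappa/(4\ln\kappa)$ (Corollary \ref{heavy}).

$\centerdot$ If $D>1$, the problem is NP-hard already for $K=2$. Under the exponential time hypothesis, the exponent in the running time must grow linearly with $\kappa$ (Theorem \ref{hard}). Without the bound $z$, the problem is hard even for $\kappa=1$ (Proposition \ref{light}).

Three ideas are borrowed. Gridding the directions of negative curvature comes from \cite{vavasis}. Enumerating the possible updates of a perceptron-like method is in the spirit of \cite{dkm}. The separation argument in Theorem \ref{lower} is related to the midpoint lemma of \cite{lubin}.

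Section 2 studies the curvature of $F$. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

\section{Curvature Properties of the Chance Constraint under GMD}

\subsection{Assumptions and Notation}

Throughout, $\X$ is compact and convex, $\rho$ is continuous and convex, and every $\sigma_i$ is positive on $\X$. We make two assumptions.

\begin{itemize}
\item[(A1)] A matrix $M\succeq0$ and numbers $\eta_i>0$ are given with $\eta_iM\preceq M_i\preceq\kappa\eta_iM$ for all $i$.
\item[(A2)] A number $z>0$ is given such that $z_i(x)\ge z$ for all $i$ whenever $x\in\X$ and $F(x)\le\alpha$.
\end{itemize}

Assumption (A2) caps the risk under each component at $Q(z)<1/2$. A modeler can impose it by adding second-order cone constraints to $\X$. It also holds automatically when the weights are large or the components overlap.

\begin{proposition}\label{suff}
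\begin{itemize}
\item[(i)] If $A=0$ and every $\Sigma_i$ has condition number at most $q$, then (A1) holds with $\kappa=q$.
\item[(ii)] Suppose $\Sigma\preceq\Sigma_i\preceq q\Sigma$ and $\|\Sigma^{-1/2}(\bm\mu_i-\bm\mu)\|\le R$ for all $i$, for some $\Sigma\succ0$ and $\bm\mu$. Then (A1) holds with $\kappa=q^2(1+\sqrt2R)^4$.
\item[(iii)] If $\pi_i\ge\alpha/\beta$ for all $i$, where $\beta<1/2$, then (A2) holds with $z=Q^{-1}(\beta)$.
\item[(iv)] In the setting of (ii), if $A=0$ and $2R<Q^{-1}(\alpha)$, then (A2) holds with $z=(Q^{-1}(\alpha)-2R)/\sqrt q$, for arbitrary weights.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

Only the form of $F$ is used below, so $\nu_i$ and $M_i\succeq0$ may be arbitrary. The results therefore also cover optimal risk allocation among $K$ Gaussian constraints satisfying (A1) \citep{nemirovski,ono}. The constraint there is $\sum_iQ(z_i(x))\le\beta$, which implies (A2) for every $K$ when $\beta<1/2$.

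Until the end of Section 3 we work in homogeneous coordinates. Thus $x\in\R^{n+1}$, $v_i(x)=\sigma_i^2(x)=x^\top M_ix$, and the functions $z_i$ and $F$ are constant on rays. Put
\[
\C=\{t(1;u):t\ge0,\ u\in\X\},\quad \mathscr Z=\{x:-\nu_i^\top x\ge z\sigma_i(x)\ \forall i\},\quad \K=\C\cap\mathscr Z.
\]
These are closed convex cones. Rescaling $(\nu_i,M_i)$ and changing coordinates, we may assume that $\eta_i=1$ and $M={\rm diag}(I,0)$.

Write $\ip xy=x^\top My$ and $|x|=\ip xx^{1/2}$. Unit vectors, angles and orthogonality refer to this product. Eigenvectors and traces are taken in the Euclidean space $V={\rm range}(M)$. Since $|\cdot|$ is positive on $\K\setminus\{0\}$, the set $\{x\in\K:|x|\le1\}$ is compact.

Set $\theta=1+z^{-2}$ and $\lambda=4\theta\kappa$. The standard bounds on Mills' ratio give
\begin{equation}\label{mills}
Q(u)\le\phi(u)/u\le\theta Q(u),\qquad u\ge z.
\end{equation}
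For $|x|>0$ define
\[
\ell_i^x(h)=\frac{x^\top M_ih}{v_i(x)},\qquad B_i^x(h)=\frac{v_i(h)}{v_i(x)}-\ell_i^x(h)^2=\min_{a\in\R}\frac{v_i(h-ax)}{v_i(x)}\ge0.
\]
By (A1),
\begin{equation}\label{basic}
\ell_i^x(h)^2+B_i^x(h)\le\kappa|h|^2\ \text{ if }|x|\ge1,\qquad B_i^x(h)\ge\frac{|h|^2-\ip xh^2}{v_i(x)}\ \text{ if }|x|=1.
\end{equation}

We write $f'(x)[h]$ and $f''(x)[h]$ for the first and second derivatives of $f$ in direction $h$. In that direction, $\sigma_i'/\sigma_i=\ell_i^x(h)$ and $\sigma_i''/\sigma_i=B_i^x(h)$. Differentiating the linear function $z_i\sigma_i$ twice yields
\begin{align}
\dot z_i:=z_i'(x)[h]&=-\nu_i^\top h/\sigma_i(x)-z_i\ell_i^x(h),\label{first}\\
(Q\circ z_i)''(x)[h]&=\phi(z_i)\big(z_i\dot z_i^2+2\ell_i^x(h)\dot z_i+z_iB_i^x(h)\big).\label{second}
\end{align}
If $z_i>0$, minimizing over $\dot z_i$ eliminates the means:
\begin{equation}\label{hess}
(Q\circ z_i)''(x)[h]\ge\frac{\phi(z_i)}{z_i}\big(z_i^2B_i^x(h)-\ell_i^x(h)^2\big),
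\end{equation}
with equality when $\dot z_i=-\ell_i^x(h)/z_i$.

\subsection{Local Curvature}

Each form in (\ref{hess}) can be negative in one direction, and the $K$ directions can all be different. The next lemma shows that a positive combination of these forms still has few negative directions.

\begin{lemma}\label{trace}
Let $|p|=1$ and $\zeta>0$. Let $E\subseteq V$ be a subspace orthogonal to $p$, of dimension $k>D(\kappa,\zeta)$. Then for every $i$,
\[
\tr_E\big(\zeta^2B_i^p-(\ell_i^p)^2\big)\ge\zeta^2\big(k-D(\kappa,\zeta)\big)/\kappa.
\]
\end{lemma}
\begin{proof}
In a basis consisting of $p$ and an orthonormal basis of $E$, the form $v_i$ has a matrix
\[
W=\begin{pmatrix}v&m^\top\\ m&R\end{pmatrix},\qquad I\preceq W\preceq\kappa I.
\]
The trace $T$ in question satisfies $vT=\zeta^2\tr R-(1+\zeta^2)\|m\|^2/v$. If $m=0$, then $vT\ge\zeta^2k$.

If $m\ne0$, then $v>1$, and the Schur complement of $W-I$ gives $\tr R\ge k+\|m\|^2/(v-1)$. The first diagonal entry of $(W-I)(\kappa I-W)\succeq0$ gives $\|m\|^2\le(v-1)(\kappa-v)$. Hence
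\[
vT\ge\zeta^2k-\frac{\|m\|^2(v-1-\zeta^2)}{v(v-1)}\ge\zeta^2k-\frac{(\kappa-v)(v-1-\zeta^2)_+}{v}\ge\zeta^2\big(k-D(\kappa,\zeta)\big).
\]
The last step uses $v+\kappa(1+\zeta^2)/v\ge2\sqrt{\kappa(1+\zeta^2)}$. In both cases the claim follows from $v\le\kappa$.
\end{proof}

For a unit vector $p\in\K$, define
\[
\D(p,r)=\{x\in\mathscr Z:\ip xp=1,\ |x-p|\le r\},\qquad G_p(x)=\big(1+\lambda|x-p|^2\big)F(x).
\]

\begin{lemma}\label{local}
If $r\le1/(2\lambda)$, then $G_p$ is convex on $\D(p,r)$.
\end{lemma}
\begin{proof}
Let $w=1+\lambda|x-p|^2$. On $\D(p,r)$ we have $|x|\ge1$ and $1\le w\le2$. In direction $h$, $|\dot w|\le|h|$ and $\ddot w=2\lambda|h|^2$. By (\ref{second}), the second derivative of $wQ(z_i)$ equals
\[
w\phi(z_i)\Big(z_i\dot z_i^2+2\big(\ell_i^x(h)-\dot w/w\big)\dot z_i+z_iB_i^x(h)\Big)+2\lambda|h|^2Q(z_i).
\]
Minimize over $\dot z_i$, and apply (\ref{mills}) and (\ref{basic}). The result is at least $Q(z_i)|h|^2\big(2\lambda-2\theta(\sqrt\kappa+1)^2\big)\ge0$.
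\end{proof}

\subsection{A Global Inequality}

Local curvature does not say where a distant optimum lies, so we need a global counterpart of Lemma \ref{trace}. For a unit vector $x\in\K$, put
\[
g_i=\frac{M_ix}{v_i}-Mx,\qquad Z(x)=\sum_i\frac{\pi_iz_i\phi(z_i)}{v_i},\qquad N(x)=\frac1{Z(x)}\sum_i\pi_iz_i\phi(z_i)\,g_ig_i^\top,
\]
where $v_i=v_i(x)$ and $z_i=z_i(x)$. We have $\ip{g_i}x=0$ and $|g_i|^2\le|M_ix|^2/v_i^2\le\kappa/v_i$. Therefore
\begin{equation}\label{trN}
N(x)\succeq0,\qquad N(x)x=0,\qquad \tr N(x)\le\kappa.
\end{equation}
The following proposition says that a better point either gives a descent direction or is correlated with a leading eigenvector of $N(x)$. Let $t_0=1/(25\kappa)$.

\begin{proposition}\label{global}
Let $x,y\in\K$ be unit vectors with $F(y)\le F(x)$ and $C:=\ip xy\ge-t_0$. Put $S=\sqrt{1-C^2}$ and $t=\max\{C,t_0\}$. Then
\[
-F'(x)[y]\ge Z(x)\Big(\frac{tS^2}{20\theta}-\frac{4\theta}t\,y^\top N(x)y\Big).
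\]
\end{proposition}
\begin{proof}
First we show that for $a,b>0$ and $q\ge0$,
\begin{equation}\label{scalar}
Q(b)-Q(a)+q\phi(a)(b-a)\ge-\frac{2\phi(a)}a(q-1)^2.
\end{equation}
The ratio $\phi(u)/\phi(a)=e^{-(u-a)(u+a)/2}$ is at most $e^{-a(u-a)/2}$ for $u\ge a$, and at least that for $0\le u\le a$. With $w=a(b-a)/2$, integration bounds the left side of (\ref{scalar}) below by $(2\phi(a)/a)(e^{-w}-1+qw)$. Then (\ref{scalar}) follows from
\[
e^{-w}-1+qw\ge q-1-q\ln q\ge-(q-1)^2.
\]

Now write
\[
z_i=z_i(x),\quad \tilde z_i=z_i(y),\quad s_i=\frac{\sigma_i(y)}{\sigma_i(x)},\quad a_i=\ip{g_i}y,\quad \ell_i=\ell_i^x(y)=C+a_i,
\]
and define
\[
T_i=\phi(z_i)(\tilde z_is_i-z_i\ell_i)+t\big(Q(\tilde z_i)-Q(z_i)\big).
\]
By (\ref{first}) and $F(y)\le F(x)$, we have $-F'(x)[y]\ge\sum_i\pi_iT_i$. For any $t_i\in[0,s_i]$,
\[
\tilde z_is_i-z_i\ell_i\ge t_i(\tilde z_i-z_i)+z_i(t_i-\ell_i).
\]
Applying (\ref{scalar}) with $q=t_i/t$, and using $z_i^{-2}\le\theta$, we obtain
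\[
T_i\ge z_i\phi(z_i)\,b_i,\qquad b_i:=t_i-\ell_i-2\theta(t_i-t)^2/t.
\]

Let $e_i=tS^2/(10\theta v_i)$. It suffices to choose $t_i$ so that $b_i\ge e_i/2-4\theta a_i^2/t$, since summing over $i$ then gives the claim. Note that $0\le t-C\le S^2/(10\kappa)$, because $t\ne C$ implies $|C|\le t_0$.

Suppose $|a_i|\le1$. By (\ref{basic}), $s_i^2\ge\ell_i^2+S^2/v_i$. Since $\ell_i\le2$,
\[
s_i-\ell_i\ge\sqrt{4+S^2/v_i}-2\ge\frac{S^2}{5v_i}\ge t-C+e_i.
\]
So $t_i=\max\{0,\,t+a_i+e_i\}$ lies in $[0,s_i]$. It satisfies $t_i-\ell_i\ge e_i$ and $(t_i-t)^2\le2a_i^2+2e_i^2$. As $4\theta e_i/t\le0.4$, we get $b_i\ge0.6e_i-4\theta a_i^2/t$.

Suppose $|a_i|>1$. Take $t_i=\max\{0,\ell_i\}\le s_i$. Then $|t_i-t|\le|\ell_i-t|\le1.1|a_i|$, so $b_i\ge-3\theta a_i^2/t$. This is enough because $e_i\le1\le\theta a_i^2/t$.
\end{proof}

\section{Reformulation and Algorithm}

Problem (P) reduces to the following task.

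\medskip\noindent
Test$(\epsilon)$: return a decision in $\X$ with $F\le(1+\epsilon)\alpha$, or correctly declare that $F>\alpha$ on all of $\X$.
\medskip

Indeed, suppose (P) is feasible and $\rho$ takes values in a known interval of length $L$. Apply the test to the sets $\X\cap\{\rho\le t\}$ and bisect on $t$. After $O(\log(2+L/\delta))$ tests we have a decision with $F\le(1+\epsilon)\alpha$ whose cost is at most the optimal value of (P) plus $\delta$.

A \emph{convex subproblem} is the minimization over $\C$ of an explicitly given convex function $\R^{n+1}\to\R\cup\{+\infty\}$. It must be either infeasible or have a minimizer. This includes minimization over $\X$ with additional convex constraints. As in \cite{pang}, we count exactly solved subproblems. Between subproblems, the algorithm only evaluates the explicit quantities defined in this paper and computes eigendecompositions of order at most $n+1$.

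For Corollary \ref{heavy} it is useful to allow a few exceptional components.

\begin{itemize}
\item[(A3)] An integer $J\ge0$ and a number $\zeta\ge z$ are given such that every nonzero $x\in\K$ with $F(x)\le2\alpha$ has $z_i(x)<\zeta$ for at most $J$ indices $i$.
\end{itemize}
This is no restriction, since it always holds with $J=0$ and $\zeta=z$.

\begin{theorem}\label{upper}
Assume (A1)--(A3). Let $d$ be an integer with $\gamma:=d+1-J-D(\kappa,\zeta)>0$, and let $\Gamma=\max\{2,\kappa,\theta,\zeta,d,1/\gamma\}$. A deterministic algorithm solves {\rm Test}$(\epsilon)$ with at most
\[
\exp\big(O(\theta^2\kappa\ln^2\Gamma)\big)\,\big\lceil\epsilon^{-1/2}\big\rceil^{d}
\]
convex subproblems, where the implied constant is absolute. In particular, under (A1) and (A2) one may take $d=\lfloor D(\kappa,z)\rfloor$.
\end{theorem}

The algorithm has two stages. The first does not depend on $\epsilon$. It produces a list of small cells, one of which contains a global minimizer of $F$. The second searches each cell in only $d$ directions.

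\subsection{Locating a Global Minimizer}

We first minimize $\frac12|x|^2+\nu_1^\top x$ over $\K$. Since $\nu_1^\top y<0$ on $\K\setminus\{0\}$, the minimizer $x^0$ is zero only if $\K=\{0\}$. In that case (A2) lets us declare infeasibility. Otherwise put $p^0=x^0/|x^0|$. Optimality gives $\ip{x^0}y\ge-\nu_1^\top y$, so $\ip{p^0}y\ge0$ for all $y\in\K$.

Let $\Pi(w)$ be a minimizer of $|x-w|^2$ over $x\in\K$. Its optimality conditions give
\begin{equation}\label{proj}
|\Pi(w)|\le|w|,\qquad \ip{\Pi(w)}y\ge\ip wy\quad\text{for }y\in\K.
\end{equation}

\begin{proposition}\label{locate}
Let $\K\ne\{0\}$ and $0<r\le1/(2\lambda)$. With $\exp(O(\theta^2\kappa\ln^2(1/r)))$ convex subproblems, one can construct a list of at most that many unit vectors $p\in\K$ such that some $\D(p,r)$ contains a minimizer of $F$ over $\K\setminus\{0\}$.
\end{proposition}
\begin{proof}
Put $\tau=320\theta^2\kappa$ and $r_0=t_0^2r^2/(480\tau)$. We grow a tree with root $p^0$. At a node $p$, let $\tilde x$ minimize $G_p$ over $\K\cap\D(p,r_0)$, and put $x=\tilde x/|\tilde x|$. This subproblem is convex by Lemma \ref{local}. The node has two kinds of children.

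\begin{itemize}
\item Its \emph{descent child} is $x$.
\item Its \emph{branching children} are the normalizations of the nonzero vectors $\Pi(x\cos\omega+e\sin\omega)$. Here $\omega\in r_0\mathbb Z\cap[0,2\pi]$, and $e$ runs over the members of an orthonormal eigenbasis of $N(x)$ whose eigenvalues exceed $t_0^2/(320\theta^2)$. By (\ref{trN}) there are at most $\tau/t_0^2$ such $e$.
\end{itemize}

Fix a unit minimizer $y$ of $F$ over $\K\setminus\{0\}$. For a node $p$, put $C_p=\ip py$, $S_p=(1-C_p^2)^{1/2}$ and $t_p=\max\{C_p,t_0\}$. If $C_p\ge0$ and $S_p\le r/2$, then $y/C_p\in\D(p,r)$, as required. So suppose that $C_p\ge0$ and $S_p>r/2$. We show that some child is closer to $y$.

Let $C,S,t$ be as in Proposition \ref{global}. The angle between $x$ and $p$ is at most $r_0$. Hence $|C-C_p|\le r_0$, $C\ge-t_0$, $t\ge\frac34t_p$ and $S\ge\frac34S_p$.

\emph{Case 1: $y^\top N(x)y\ge t^2S^2/(160\theta^2)$.} Since $N(x)x=0$, the discarded eigenvalues contribute at most $t_0^2S^2/(320\theta^2)$ to $y^\top N(x)y$. As $\tr N(x)\le\kappa$, some retained $e$ satisfies
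\[
\ip ey^2\ge t^2S^2/\tau\ge0.3\,t_p^2S_p^2/\tau.
\]
Let $R=(C_p^2+\ip ey^2)^{1/2}$, so that $2r_0<R\le\sqrt2$. For a suitable grid angle $\omega$, the unit vector $x\cos\omega+e\sin\omega$ has inner product at least $(C^2+\ip ey^2)^{1/2}-r_0\ge R-2r_0$ with $y$. By (\ref{proj}), the corresponding child $p'$ exists and has $C_{p'}\ge R-2r_0>0$. Therefore
\begin{equation}\label{branch}
C_{p'}^2\ge R^2-6r_0\ge C_p^2+\frac{t_p^2S_p^2}{4\tau}.
\end{equation}

\emph{Case 2: $y^\top N(x)y<t^2S^2/(160\theta^2)$.} Write $Z=Z(x)$. Proposition \ref{global} gives
\begin{equation}\label{desc}
-F'(x)[y]\ge\frac{ZtS^2}{40\theta}\ge\frac{Zt_0r^2}{320\theta}.
\end{equation}
The point $p$ satisfies the constraint $|\cdot-p|\le r_0$ strictly, so this constraint has a Lagrange multiplier at $\tilde x$. Thus there is $\chi\ge0$ with
\begin{equation}\label{kkt}
F'(\tilde x)[x'-\tilde x]+\chi\ip{\tilde x-p}{x'-\tilde x}\ge0\quad\text{for all }x'\in\K\text{ with }\ip{x'}p=1,
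\end{equation}
and $\chi\le2\lambda F(x)$ if $|\tilde x-p|<r_0$. By homogeneity, $F'(\tilde x)[\tilde x]=0$ and $F'(\tilde x)=F'(x)/|\tilde x|$.

We claim that $\chi\le\kappa Z/r_0^2$. If $|\tilde x-p|<r_0$, this follows from $F(x)\le\theta\kappa Z$, a consequence of (\ref{mills}), and from $2\lambda\theta\le r_0^{-2}$. If $|\tilde x-p|=r_0$, take $x'=p$ in (\ref{kkt}). Together with (\ref{first}), this gives
\[
\chi r_0^2|\tilde x|\le F'(x)[p]\le\sum_i\pi_iz_i\phi(z_i)\ell_i^x(p)\le\kappa Z.
\]

Next take $x'=(1-C_p)\tilde x+y$ in (\ref{kkt}). We obtain
\[
\chi|\tilde x|^2\big(C-|\tilde x|C_p\big)\ge-F'(x)[y].
\]
Since $1\le|\tilde x|^2\le2$, (\ref{desc}) shows that the descent child satisfies
\[
C\ge C_p+\frac{t_0r^2r_0^2}{640\theta\kappa}\ge C_p+r_0^3.
\]

In both cases $C_p^2$ increases by at least $r_0^6$. Hence a path of length at most $T=\lceil r_0^{-6}\rceil$ reaches a node with $S_p\le r/2$. By (\ref{branch}), few of its steps are branching steps:
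\begin{itemize}
\item while $C_p<t_0$, each of them adds at least $t_0^2/(8\tau)$ to $C_p^2$;
\item while $t_0^2\le C_p^2\le1/2$, each multiplies $C_p^2$ by at least $1+1/(8\tau)$;
\item afterwards, each multiplies $S_p^2$ by at most $1-1/(8\tau)$.
\end{itemize}
Since $r\le1/8$ and $1/t_0\le r^{-2}$, there are at most $k=\lceil100\tau\ln(1/r)\rceil$ branching steps.

The list consists of all nodes of depth at most $T$ that are reached with at most $k$ branching steps. If $b$ bounds the number of children of a node, there are at most $(T+1)(1+Tb)^k$ such nodes, and each needs $r^{-O(1)}$ subproblems. Both $T$ and $b$ are $r^{-O(1)}$, which gives the stated bound.
\end{proof}

\subsection{Searching a Cell in $d$ Directions}

Let $r=\Gamma^{-c}$, where $c$ is a sufficiently large absolute constant. In particular $r\le1/(2\lambda)$ and $\lambda r^2d\le2$. We write $a\lesssim b$ if $a\le\Gamma^{c'}b$ for an absolute constant $c'$ that does not depend on $c$.

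For each $p$ in the list of Proposition \ref{locate}, let $\bar x$ minimize $G_p$ over $\K\cap\D(p,r)$. If $F(\bar x)\le\alpha$, the test is solved. If $G_p(\bar x)>(1+r)\alpha$, then $F>\alpha$ on $\K\cap\D(p,r)$, because $\lambda r^2\le r$, and we discard $p$. In the remaining case, define the convex set
\[
\U=\{x\in\D(p,r):G_p'(\bar x)[x-\bar x]\ge0,\ G_p(x)\le(1+r)\alpha\}.
\]
It contains $\bar x$ and every point of $\K\cap\D(p,r)$ with $F\le\alpha$. By convexity, $G_p\ge G_p(\bar x)>\alpha$ on $\U$. Hence
\begin{equation}\label{flat}
(1-r)\alpha\le F\le(1+r)\alpha\quad\text{on }\U.
\end{equation}

The means are unrestricted, so an individual $z_i$ may vary greatly on $\U$. Nevertheless, the division of the total risk among the components is almost constant there.

\begin{lemma}\label{stable}
For $x\in\U$, we have $\sum_i\pi_i|Q(z_i(x))-Q(z_i(\bar x))|\lesssim\sqrt r\,\alpha$.
\end{lemma}
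\begin{proof}
Fix $i$, and put $a=z_i(x)$, $b=z_i(\bar x)$ and $x'=(x+\bar x)/2\in\U$. Write $Q(a)=m_i(1+\delta_i)$ and $Q(b)=m_i(1-\delta_i)$. The triangle inequality for $\sigma_i$ gives
\[
z_i(x')\ge\frac{\sigma_i(x)a+\sigma_i(\bar x)b}{\sigma_i(x)+\sigma_i(\bar x)}\ge(1-e)\frac{a+b}2+e\min\{a,b\},
\]
where $e=|\sigma_i(x)-\sigma_i(\bar x)|/(\sigma_i(x)+\sigma_i(\bar x))\le\sqrt\kappa\,r$. Since $Q$ is convex and decreasing on $[0,\infty)$,
\[
Q(z_i(x'))\le Q\big(\tfrac{a+b}2\big)+2\sqrt\kappa\,rm_i.
\]

Let $s=1-1/\theta$. By (\ref{mills}), $(Q^s)''(u)=sQ^{s-2}\phi\,(uQ-\phi/\theta)\ge0$ for $u\ge z$. This convexity and the binomial series give
\begin{align*}
Q\big(\tfrac{a+b}2\big)&\le m_i\Big(\frac{(1+\delta_i)^s+(1-\delta_i)^s}2\Big)^{1/s}\\
&\le m_i\Big(1-\frac{s\delta_i^2}{2\theta}\Big)^{1/s}\le m_i\Big(1-\frac{\delta_i^2}{4\theta}\Big).
\end{align*}
Summing over $i$ and using (\ref{flat}), we obtain
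\[
(1-r)\alpha\le(1+2\sqrt\kappa\,r)(1+r)\alpha-\frac1{4\theta}\sum_i\pi_im_i\delta_i^2.
\]
Thus $\sum_i\pi_im_i\delta_i^2\lesssim r\alpha$. The sum to be bounded is $2\sum_i\pi_im_i|\delta_i|$, and $\sum_i\pi_im_i\le2\alpha$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proposition}\label{lowrank}
From $p$ and $\bar x$ one can compute an orthogonal projection $P$ onto a subspace of $V$ of dimension at most $d$ such that
\[
F''(x)[h]\ge-\lambda\alpha|Ph|^2\qquad\text{for all }x\in\U\text{ and all }h\text{ with }\ip hp=0.
\]
\end{proposition}
\begin{proof}
Put $w(u)=\phi(u)/u$ and $\hat w(u)=\min\{u,\zeta\}^2w(u)$. By (\ref{hess}),
\[
F''(x)[h]\ge\sum_i\pi_i\big(\hat w(z_i(x))B_i^x(h)-w(z_i(x))\ell_i^x(h)^2\big).
\]
We compare the right side with the fixed quadratic form
\[
H(h)=\sum_i\pi_i\big(\hat w(z_i(\bar x))B_i^p(h)-w(z_i(\bar x))\ell_i^p(h)^2\big).
\]
On $[z,\infty)$ we have $|w'|\le\theta\phi$, and $|\hat w'|\le(1+\zeta^2)\phi$ except at the point $\zeta$. So increments of $w$ and $\hat w$ are $\lesssim$ the corresponding increments of $Q$. By Lemma \ref{stable} and (\ref{basic}), replacing $z_i(x)$ by $z_i(\bar x)$ changes the sum by $\lesssim\sqrt r\,\alpha|h|^2$.

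Next, $v_i\ge1$ on $\D(p,r)$, $|v_i(x)-v_i(p)|\le3\kappa r$ and $|(x-p)^\top M_ih|\le\kappa r|h|$. So replacing $x$ by $p$ changes $B_i^x(h)$ and $\ell_i^x(h)^2$ by $\lesssim r|h|^2$. Their coefficients sum to $\lesssim\alpha$ by (\ref{mills}). Therefore
\begin{equation}\label{freeze}
F''(x)[h]\ge H(h)-\Delta\alpha|h|^2\qquad\text{with }\Delta\lesssim\sqrt r.
\end{equation}

Consider $H$ on $V_p=\{h\in V:\ip hp=0\}$. Call $i$ exceptional if $z_i(\bar x)<\zeta$. By (A3) there are at most $J$ exceptional indices. So every $(d+1)$-dimensional subspace of $V_p$ contains a subspace $E$ of dimension $k=d+1-J$ on which all exceptional $\ell_i^p$ vanish.

The $i$th summand of $H$ has trace at least $\pi_iw(z_i(\bar x))z^2\gamma/\kappa$ on $E$. For exceptional $i$ this follows from (\ref{basic}) and $k\ge\gamma$. For the other $i$ it follows from Lemma \ref{trace}. Moreover, $\sum_i\pi_iw(z_i(\bar x))\ge F(\bar x)>\alpha$ and $z^2\ge1/\theta$. Hence $\tr_EH\ge\alpha\gamma/(\theta\kappa)$.

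By the Courant--Fischer theorem, all eigenvalues of $H$ except the $d$ smallest are at least $\alpha\gamma/(\theta\kappa(d+1))$. Choose $c$ so large that $\Delta\le\gamma/(\theta\kappa(d+1))$. Then also $\Delta\le1$. By (\ref{mills}) and (\ref{basic}), every eigenvalue of $H$ is at least $-2\theta\kappa\alpha$.

Let $P$ project onto the span of $d$ eigenvectors with the smallest eigenvalues, or onto $V_p$ if $\dim V_p\le d$. Then (\ref{freeze}) gives $F''(x)[h]\ge-(2\theta\kappa+1)\alpha|Ph|^2\ge-\lambda\alpha|Ph|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For each remaining $p$, take the cube of half-width $r$ centered at the origin in the range of $P$. Cut each edge into $\lceil\epsilon^{-1/2}\rceil$ equal parts. For the center $u$ of each subcube, solve
\begin{equation}\label{final}
\min_{x\in\K\cap\U}\ F(x)+\frac{\lambda\alpha}2|P(x-p)-u|^2.
\end{equation}
The objective is convex on $\U$ by Proposition \ref{lowrank}. If some optimal value is at most $(1+\epsilon)\alpha$, return the decision on the ray of the minimizer. Otherwise declare infeasibility.

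A returned decision clearly has $F\le(1+\epsilon)\alpha$. Conversely, suppose $F\le\alpha$ somewhere on $\X$. By (A2) and Proposition \ref{locate}, some $\K\cap\D(p,r)$ contains a point $x^*$ with $F(x^*)\le\alpha$. This $p$ is not discarded, so either the test was already solved or $x^*\in\U$. In the latter case, some center $u$ has $|P(x^*-p)-u|^2\le r^2d\epsilon$. The value of (\ref{final}) for this $u$ is at most $(1+\epsilon)\alpha$.

The count of subproblems follows from Proposition \ref{locate} with $r=\Gamma^{-c}$.
\end{proof}

By (\ref{Ddef}), the exponent of $1/\epsilon$ is at most $d/2$ whenever $\sqrt\kappa<\sqrt{1+z^2}+z\sqrt{d+1}$. For example, suppose the risk under each component is capped at $10\%$. Then, for every $K$, the exponent is at most $0$, $\frac12$, $1$ and $2$ for $\kappa$ up to $8.4$, $11.8$, $14.7$ and $20.1$, respectively.

\section{Optimality of the Complexity Bound}

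All instances in this section have linear randomness, so (P) is the exact CCP.

\subsection{Lower Bound on the Number of Subproblems}

The extremal instance comes from the equality cases of (\ref{hess}) and Lemma \ref{trace}.

\begin{lemma}\label{instance}
Let $d$ be an integer with $1\le d<D(\kappa,z)$. There are a GMD with $2d$ equally weighted components of condition number at most $\kappa$, a linear randomness with decision $(y,t)\in\R^d\times\R$, and numbers $s>z$ and $b>0$, such that $z_i(0,0)=s$ for all $i$ and
\begin{equation}\label{taylor}
F(y,t)=Q(s)+b\big(t-\|y\|^2\big)+O\big(\|y\|^3+|t|\,\|y\|+t^2\big).
\end{equation}
The GMD and the randomness have rational data.
\end{lemma}
\begin{proof}
Choose a rational $s>z$ with $d<D(\kappa,s)$. Put $v=\sqrt{\kappa(1+s^2)}\in(1,\kappa)$, $m^2=(v-1)(\kappa-v)$ and $R=\kappa+1-v$. The matrices
\[
W_\pm=\begin{pmatrix}v&\pm m\\ \pm m&R\end{pmatrix}
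\]
have eigenvalues $1$ and $\kappa$. Each inequality in the displayed chain in the proof of Lemma \ref{trace} is now an equality, so
\[
T:=\frac{s^2(R+d-1)-(1+s^2)m^2/v}v=\frac{s^2(d-D(\kappa,s))}v<0.
\]
Perturb $v,m,R$ to rational numbers, keeping $I\preceq W_\pm\preceq\kappa I$ and $T<0$. Put $\omega=-T/(2sd)$.

Let $\bm\xi=(\xi_0,\dots,\xi_d)$, and index the components by $(j,\pm)$ with $1\le j\le d$. For component $(j,\pm)$, take the identity matrix, replace its block on coordinates $0$ and $j$ by $W_\pm$, and divide by $v$. This is its covariance matrix. Its mean is $\mp(s-1/s)(m/v)e_j$. Let
\[
c(\bm\xi,y,t)=\xi_0+\sum_{j=1}^dy_j\xi_j+\omega t-s.
\]

At the origin, $\sigma_i=1$, $z_i=s$ and $\partial_tF=\omega\phi(s)$. In a direction $h$ of the variable $y$, we have $\ell_i=\pm mh_j/v$, and (\ref{first}) gives $\dot z_i=-\ell_i/s$. So the first derivatives cancel in pairs, and (\ref{hess}) is an equality.

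Each form $s^2B_i-\ell_i^2$ is diagonal with trace $T$. By symmetry, their average is $(T/d)\|h\|^2$. Thus $F''[h]=-2\omega\phi(s)\|h\|^2$, and (\ref{taylor}) holds with $b=\omega\phi(s)$.
\end{proof}

\begin{theorem}\label{lower}
Let $d$ be an integer with $1\le d<D(\kappa,z)$. Consider an algorithm that accesses $\X$ only through convex subproblems, and that solves {\rm Test}$(\epsilon)$ with probability at least $2/3$ on every instance satisfying (A1) and (A2). In the worst case it needs $\Omega_{\kappa,z}(\epsilon^{-d/2})$ subproblems as $\epsilon\to0$. This holds already for $K=2d$ and $n=d+1$.
\end{theorem}
\begin{proof}
Take the instance of Lemma \ref{instance} with $\alpha=Q(s)$. By (\ref{taylor}) and the implicit function theorem, there is $r_1>0$ with the following properties on $\mathscr B=\{\|y\|\le r_1,\ |t|\le r_1\}$. All $z_i$ are at least $z$, and $\partial_tF\ge b/2$. The set $\{F=\alpha\}$ is a graph $t=f(y)$ with $|f|\le r_1/2$ and $\nabla^2f\succeq I$.

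Put $L=3\alpha/b$ and
\[
\X_0=\{(y,t)\in\mathscr B:t\ge f(y)+L\epsilon\}.
\]
This set is convex, and $F>(1+\epsilon)\alpha$ on it. So the only correct answer for $\X_0$ is to declare infeasibility.

Choose $N=\Omega(\epsilon^{-d/2})$ points $y_k$ with $\|y_k\|<r_1$ and pairwise distances at least $3\sqrt{L\epsilon}$. Put $p_k=(y_k,f(y_k))$ and $\X_k={\rm conv}(\X_0\cup\{p_k\})$. Since $F(p_k)=\alpha$, declaring infeasibility is wrong for $\X_k$. For $k\ne l$, strong convexity gives
\[
\frac{f(y_k)+f(y_l)}2\ge f\Big(\frac{y_k+y_l}2\Big)+\frac98L\epsilon.
\]
So $\hat p_k+\hat p_l$ lies in the interior of the cone $\C_0$ of $\X_0$. The cone of $\X_k$ is $\C_k=\C_0+\R_+\hat p_k$.

Consider a subproblem with objective $g$. The answer for $\X_0$ is also valid for $\X_k$, unless $\C_k$ meets the convex set $\mathscr S=\{g<\inf_{\C_0}g\}$. If $\mathscr S$ is nonempty, separating it from $\C_0$ gives a nonzero linear form $\psi$ with $\psi\le0$ on $\C_0$ and $\psi\ge0$ on $\mathscr S$. If $\C_k$ meets $\mathscr S$, then $\psi(\hat p_k)\ge0$. This holds for at most one $k$, because $\psi(\hat p_k+\hat p_l)<0$.

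Let the solver for $\X_k$ repeat the answer for $\X_0$ whenever that answer is valid. Suppose the algorithm uses at most $T$ subproblems. For fixed random bits, its run on $\X_k$ equals its run on $\X_0$ for all but $T$ values of $k$. For a uniformly random $k$, it therefore errs with probability at least $2/3-T/N$. Hence $T\ge N/3$.
\end{proof}

Theorems \ref{upper} and \ref{lower} together give the exact order.

\begin{corollary}
Fix $\kappa$ and $z$, and let $D=D(\kappa,z)$. If $D$ is not a positive integer, the optimal worst-case number of convex subproblems for {\rm Test}$(\epsilon)$ under (A1) and (A2) is $\Theta(\epsilon^{-\lfloor D\rfloor/2})$. Otherwise the optimal exponent lies between $(D-1)/2$ and $D/2$.
\end{corollary}

We can also determine the exponent under a condition on the weights alone, of the kind that makes the subproblems of \cite{hu22} convex.

\begin{corollary}\label{heavy}
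Fix $\beta\in(0,1/2)$. Over the instances satisfying (A1) and $\pi_i\ge\alpha/\beta$ for all $i$, the optimal exponent of $1/\epsilon$ is $(1+o(1))\,\kappa/(4\ln\kappa)$ as $\kappa\to\infty$.
\end{corollary}
\begin{proof}
Assumption (A2) holds with $z=Q^{-1}(\beta)$. If $F(x)\le2\alpha$, then $\sum_iQ(z_i(x))\le2\beta<1$. So for large $\kappa$, (A3) holds with $J=\lceil\kappa/\ln^2\kappa\rceil$ and $\zeta=Q^{-1}(1/J)$. Since $\zeta^2\sim2\ln\kappa$, Theorem \ref{upper} applies with $d=J+\lfloor D(\kappa,\zeta)\rfloor\sim\kappa/(2\ln\kappa)$.

For the lower bound, apply Theorem \ref{lower} with $z'=Q^{-1}(\beta/(2\kappa))$ and $d=\lceil D(\kappa,z')\rceil-1\sim\kappa/(2\ln\kappa)$. Its instances have $\alpha<\beta/(2\kappa)\le\beta/(2d)=\beta\pi_i$.
\end{proof}

\subsection{Hardness for Polyhedral Feasible Sets}

The difficulty remains when $\X$ is given explicitly. We use two known results.

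\begin{itemize}
\item Minimizing a concave quadratic function with one concave direction is NP-hard \citep{pardalos}. Specifically, it is NP-hard to decide whether $t-y^2\le0$ somewhere on a rational polytope, two of whose coordinates are $y$ and $t$.
\item Under the exponential time hypothesis (ETH), no algorithm decides whether an $N$-vertex graph has a $d$-clique in time $g(d)N^{o(d)}$, for any computable $g$ \citep{chen}.
\end{itemize}

\begin{theorem}\label{hard}
Fix $z>0$. Consider {\rm Test}$(\epsilon)$ under (A1) and (A2), where $\X$ is a rational polytope and the input has length $L$.
\begin{itemize}
\item[(i)] If $D(\kappa,z)>1$, no algorithm runs in time polynomial in $L$ and $\log(1/\epsilon)$ unless ${\rm P}={\rm NP}$, even for $K=2$.
\item[(ii)] Under ETH, no algorithm runs in time $g(\kappa)(L/\epsilon)^{o(\kappa)}$, for any computable $g$.
\end{itemize}
\end{theorem}
\begin{proof}
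Let $\mathscr P$ be a polytope in variables $(y,t,w)$, with $y\in\R^d$ and $\|y\|,|t|\le R$, where $R\ge1$. Suppose the minimum of $t-\|y\|^2$ on $\mathscr P$ is either at most $0$ or at least $\Delta\in(0,1]$. Use the instance of Lemma \ref{instance} with $\alpha=Q(s)$ and
\[
\X=\{(\delta y,\ \delta^2(t-\Delta/2),\ w):(y,t,w)\in\mathscr P\},\qquad \delta=c_1\Delta/R^3.
\]
The variables $w$ do not enter the randomness.

For small $c_1=c_1(\kappa,z)$, (A2) holds and the remainder in (\ref{taylor}) is at most $b\delta^2\Delta/4$. So $\min_\X F\le\alpha-b\delta^2\Delta/4$ in the first case, and $\min_\X F\ge\alpha+b\delta^2\Delta/4$ in the second. Test$(\epsilon)$ with $\epsilon=c_2(\kappa,z)\delta^2\Delta$ distinguishes the two cases. The gap also allows $\alpha$ to be rounded to a rational number.

For (i), take $d=1$. The minimum of $t-y^2$ is attained at a vertex. So $R$ and $1/\Delta$ can be chosen with polynomially many bits.

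For (ii), take $\kappa=O(d)$ with $D(\kappa,z)>d$. Given a graph on $\{1,\dots,N\}$, let $w_1,\dots,w_d$ be probability vectors on its vertices. Require $w_{ju}+w_{lv}\le1$ whenever $j\ne l$ and $uv$ is not an edge, including $u=v$. Put
\[
y_j=\sum_vv\,w_{jv},\qquad t=\sum_{j,v}v^2w_{jv}.
\]
Then $t-\|y\|^2$ is the sum of the variances of the $w_j$, and a $d$-clique makes it zero.

If every $w_j$ has an entry above $1/2$, the corresponding vertices form a clique. So without a clique, some $w_j$ has all entries at most $1/2$. Its variance is then at least $\frac12(1-\sum_vw_{jv}^2)\ge\frac14$. Thus $\Delta=1/4$ and $R=dN^2$ are admissible. Both $L$ and $1/\epsilon$ are at most $N^{O(1)}$ times a function of $d$, which proves (ii).
\end{proof}

Part (ii) shows that the bound on $\kappa$ cannot be dropped. Neither can (A2).

\begin{proposition}\label{light}
Let $K=2$ and $\Sigma_1=\Sigma_2=I$, and fix $\alpha$ and the weights with $\alpha<\pi_2<2\alpha$. Without (A2), no algorithm solves {\rm Test}$(\epsilon)$ over polytopes in time polynomial in the input length and $1/\epsilon$, unless ${\rm P}={\rm NP}$.
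\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

\section{Conclusion}

When the risk under each component stays away from $1/2$, the worst-case number of convex subproblems for a CCP under GMD is determined by the condition number, through the explicit quantity $D(\kappa,z)$. Adding components enlarges each subproblem but does not change the bound on their number. The condition number constraint, which \cite{pang} introduced to reduce approximation error, thus also has a computational justification.

The results have limits. For quadratic randomness they concern the reformulation (P), and they do not remove its asymptotic approximation error. The first stage has large constants and is not intended for direct implementation. It remains to find a practical method that branches along the eigenvectors of Proposition \ref{lowrank}, and to determine the exponent when $D$ is a positive integer.

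\section*{Appendix}

\subsection*{Appendix A: Proof of Proposition \ref{suff}}

(i) Take $\hat x^\top M\hat x=\|\bm a(x)\|^2$, and let $\eta_i$ be the smallest eigenvalue of $\Sigma_i$.

(ii) After a linear change of $\bm\xi$ we may assume $\Sigma=I$. Put
\[
U_i=\tfrac12\|A\|_F^2+\|A\bm\mu_i+\bm a\|^2,\qquad U=\tfrac12\|A\|_F^2+\|A\bm\mu+\bm a\|^2.
\]
By (\ref{var}), $U_i\le\sigma_i^2\le q^2U_i$. Also
\[
|\sqrt{U_i}-\sqrt U|\le\|A(\bm\mu_i-\bm\mu)\|\le R\|A\|_F\le\sqrt2R\min\{\sqrt{U_i},\sqrt U\}.
\]
Hence $(1+\sqrt2R)^{-2}U\le\sigma_i^2\le q^2(1+\sqrt2R)^2U$. Take $\hat x^\top M\hat x=U$.

(iii) If $F\le\alpha$, then $Q(z_i)\le\alpha/\pi_i\le\beta$.

(iv) Again assume $\Sigma=I$. If $F\le\alpha$, some component $l$ has $z_l\ge Q^{-1}(\alpha)$, and so $-\nu_l^\top\hat x\ge Q^{-1}(\alpha)\|\bm a\|$. Then every component has $-\nu_i^\top\hat x\ge(Q^{-1}(\alpha)-2R)\|\bm a\|$ and $\sigma_i\le\sqrt q\,\|\bm a\|$. \qed

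\subsection*{Appendix B: Proof of Proposition \ref{light}}

Given a 3-SAT formula in $n$ variables, represent each literal by $x_j$ or $-x_j$. Let $\X$ be the set of $x\in[-1,1]^n$ for which the three literals of every clause sum to at least $-1$.

If the formula is satisfiable, $\X$ contains a point with $\|x\|^2=n$. If $x\in\X$ and all $|x_j|>1/3$, then the signs of $x$ satisfy the formula. So for an unsatisfiable formula, $\|x\|^2\le n-8/9$ on $\X$.

Take $c=\xi_0+\sum_jx_j\xi_j$, $\bm\mu_1=-ne_0$ and $\bm\mu_2=be_0$. Here $b$ is a rational number within $n^{-2}$ of $\Phi^{-1}(\alpha/\pi_2)\sqrt{n+1/2}>0$. With $\sigma^2=1+\|x\|^2$,
\[
F(x)=\pi_1Q(n/\sigma)+\pi_2\Phi(b/\sigma).
\]
The first term is $e^{-\Omega(n)}$. The second is at most $\alpha-\Omega(1/n)$ if $\sigma^2=n+1$, and at least $\alpha+\Omega(1/n)$ if $\sigma^2\le n+1/9$. For large $n$, Test$(\epsilon)$ with $\epsilon=n^{-2}$ therefore decides satisfiability. \qed

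\end{document}
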